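# The Order of Service and the Accuracy of Gaussian Embeddings for Overloaded Transitory Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a non-idling server neither preempts nor inspects service requirements, the order of service affects neither the law of the queue length nor the law of the workload. We show that it nevertheless governs how closely the two can be *jointly* coupled with a Gaussian process. We consider the $\mathrm{RS}(G,p)/G/1$ queue with population $n$ and light-tailed, nonconstant service requirements, over a horizon on which the queue is overloaded and the arrival density is positive and continuous. We minimize the root mean square uniform error over all Gaussian processes and all couplings. Under first-come-first-served, the minimum has exact order $n^{1/4}\sqrt{\log n}$. If the server picks at random among the $m\le n$ oldest waiting customers, it is $\min\{n^{1/4},\sqrt{n/m}\}$ up to logarithmic factors, and it is $O(\log^3 n)$ for fully random order. For $m>\sqrt n$ the upper bounds assume a regularity condition on the service law, which phase-type and log-concave laws satisfy.

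## 1. Introduction

This paper determines how accurately the queue length and the workload of an overloaded transitory queue can be coupled, together, with a Gaussian process. The model is the $\mathrm{RS}(G,p)/G/1$ queue of Chakraborty and Honnappa [4]. Each of $n$ customers draws an arrival epoch from $G$ and shows up with probability $p$. For first-come-first-served (FCFS) service, [4] gives diffusion approximations to both performance metrics on one probability space, with error $n^{1/4}\sqrt{\log n}$.

We ask whether the order of service has anything to do with this rate. At first sight it should not. Call a discipline *blind* if it is non-idling, non-preemptive, and ignores the requirements of waiting customers. The queue length process has the same law under all blind disciplines, and so does the workload process. Only their joint law can change.

Let $\mathcal E_n$ be the smallest root mean square uniform distance between the pair and a Gaussian process, over all means, covariances and couplings. We work on an overloaded horizon with a positive continuous arrival density and light-tailed, nonconstant requirements (Assumptions 2.1 and 2.2). Our results are as follows.

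1. If a blind discipline, with high probability, moves no customer more than $d$ places from its position in the arrival order, then $\mathcal E_n$ is at least $\min\{n^{1/4},\sqrt{n/d}\}$, up to logarithms (Theorem 2.4).
2. Under FCFS, and more generally when $d=o(\sqrt n)$, the exact order of $\mathcal E_n$ is $n^{1/4}\sqrt{\log n}$ (Theorem 2.5). For the pair, no Gaussian process improves on the rate of [4].
3. Suppose the server picks uniformly among the $m$ oldest waiting customers, where $\sqrt n\le m\le n$, and the service law satisfies Assumption 2.3. Then $\mathcal E_n\le C\sqrt{n/m}\,\log^3n$ (Theorem 2.6). This matches the first bound up to logarithms. For fully random order the error is $O(\log^3 n)$.

**Commentary on the results.** Each service requirement is seen twice. It enters the workload when its owner arrives, and it affects the queue length when its owner is served. The fluctuations of one process therefore echo in the other. The delay of the echo is random on the scale of $\sqrt n$ service times, whereas a Gaussian process has a deterministic covariance and cannot follow it. Shuffling the line over $m$ places smooths the echo to a slope of order $m^{-1/2}$, so that a timing error of $\sqrt n$ costs only $\sqrt{n/m}$.

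The general lower bound turns this picture into an exact formula for a third moment. The upper bound for random order is obtained by generating the service order backwards in time.

**Relation with earlier work on transitory queues.** Honnappa, Jain and Ward [11] proved fluid and diffusion limits, and a sample path Little's law, for $p=1$. Strong approximations for time-varying Markovian queues are due to Mandelbaum and Massey [15], and Glynn [10] surveys the stationary theory. The closest work is [4]. Its bounds are stated almost surely and on the whole half-line, while ours are in mean square and on an overloaded horizon. The upper bound in Theorem 2.5 follows its construction, but we use none of its estimates. For random order of service, Loeser [14] proves diffusion limits. We know of no earlier coupling rate for the pair under that discipline, and of no lower bound for the pair against arbitrary Gaussian processes.

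**Relation to Bahadur–Kiefer theory.** The order $n^{1/4}\sqrt{\log n}$ is that of the remainder when a process is compared with its inverse [8, 12]. Deheuvels [7] showed that an obstruction of this kind limits the approximation of quantile processes by Kiefer processes. For a single renewal or compound process, a better choice of Brownian motion removes the remainder [1, 5, 6, 16]. Here no choice removes it under FCFS, but a change of discipline does.

Our proofs borrow three further ideas: that skewness limits normal approximation in Wasserstein distance [18], the sequential sampling of permutations with one-sided restrictions [9], and Wasserstein bounds for empirical measures on the line [2]. Weak limits of random walks with permuted increments are studied in [17, Chapter 7].

Section 2 gives the model and the theorems. Section 3 quotes the classical embeddings we need, and Section 4 collects estimates common to all blind disciplines. Sections 5, 6 and 7 prove the three results in turn, and Section 8 concludes.

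## 2. Preliminaries and Main Results

### 2.1. The model

A single server with an infinite buffer starts empty. Customer $i\le n$ has an epoch $T_i\sim G$, an indicator $\zeta_i\sim\mathrm{Bern}(p)$ and a service requirement with law $F$, all independent. We take the mean requirement to be $1$ and the server speed to be $n$. Mean $\mu$ and speed $cn$ reduce to this case by a change of units.

We stretch time by the factor $n$, so that the server works at unit rate. The arrival process and its mean are then
$$A(t)=\sum_{i=1}^n\zeta_i\mathbf 1\{nT_i\le t\},\qquad a(t)=npG(t/n).$$
Let $Q(t)$ be the number of customers in the system and $Z(t)$ the remaining workload. Fix $T>0$ and put $N=nT$.

**Assumption 2.1.** $G$ is continuous, $G(0)=0$, and $G$ has a positive continuous derivative on $[0,T]$. For some $\delta\in(0,1]$ we have $pG(t)\ge(1+\delta)t$ on $[0,T]$.

**Assumption 2.2.** $F$ is a law on $(0,\infty)$ with mean $1$ and variance $\sigma^2>0$, whose moment generating function is finite near zero.

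The next condition is needed only for Theorem 2.6 and its consequences.

**Assumption 2.3.** The quantile function $F^{-1}$ is locally absolutely continuous on $(0,1)$, and $u(1-u)(F^{-1})'(u)$ is essentially bounded.

This holds if $F$ has a density $f\ge c\min(F,1-F)$. Log-concave densities and phase-type laws are examples.

A discipline is *blind* if it is non-idling and non-preemptive, and each selection depends only on the arrival epochs, on independent randomization, and on the requirements of customers already served. Number the $J$ customers who show up in order of arrival, with epochs $t_1<\dots<t_J$. Let $\pi(j)$ be the position of customer $j$ in the service order. The discipline has *displacement at most $d$* if
$$\mathbf P\Big(\max_j|\pi(j)-j|>d\Big)\le n^{-20}.$$

The discipline $\mathrm{ROS}_m$ selects uniformly among the $m$ oldest waiting customers, or among all of them if there are fewer. A customer arriving at the instant of a selection counts as waiting. Thus $\mathrm{ROS}_1$ is FCFS and $\mathrm{ROS}_n$ is random order of service.

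### 2.2. Optimal joint approximation

Write $\|\xi\|_q=(\mathbf E|\xi|^q)^{1/q}$. For a given discipline, define
$$\mathcal E_n=\inf\Big\|\sup_{0\le t\le N}\big(|Q(t)-\tilde Q(t)|\vee|Z(t)-\tilde Z(t)|\big)\Big\|_2 .$$
The infimum runs over all jointly Gaussian càdlàg processes $(\tilde Q,\tilde Z)$ and all their couplings with $(Q,Z)$.

Throughout, $n$ is sufficiently large. The constants $c,C>0$ depend only on $G,p,T,\delta,F$ and may change from line to line.

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold. Every blind discipline with displacement at most $d$ satisfies*
$$\mathcal E_n\ge c\,\sqrt{\frac{n}{d+\sqrt{n\log n}}}-C\log n .$$

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold. Every blind discipline with displacement at most $d$ satisfies $\mathcal E_n\le C\sqrt{(d+\sqrt n)\log n}$. If $d=d_n=o(\sqrt n)$, in particular under FCFS, then*
$$0<\liminf_{n\to\infty}\frac{\mathcal E_n}{n^{1/4}\sqrt{\log n}}\le\limsup_{n\to\infty}\frac{\mathcal E_n}{n^{1/4}\sqrt{\log n}}<\infty .$$

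**Theorem 2.6.** *Let Assumptions 2.1–2.3 hold, and let $\sqrt n\le m\le n$. Under $\mathrm{ROS}_m$,*
$$\mathcal E_n\le C\sqrt{n/m}\,\log^3n .$$

**Corollary 2.7.** *Let Assumptions 2.1–2.3 hold. Under $\mathrm{ROS}_m$, for every $1\le m\le n$,*
$$\frac{c}{\log^{3/2}n}\le\frac{\mathcal E_n}{\min\{n^{1/4},\sqrt{n/m}\}}\le C\log^3n .$$
*Assumption 2.3 is needed only for the upper bound when $m>\sqrt n$.*

The horizon has to stop before the backlog is cleared. Near that moment no blind discipline helps, even at a single time.

**Proposition 2.8.** *Let Assumptions 2.1 and 2.2 hold. Let $N_*$ be the first $t\ge N$ with $a(t)-t=\sqrt n\log n$. For every blind discipline and every Gaussian vector $(\tilde Q,\tilde Z)$ coupled with the system,*
$$\|Q(N_*)-\tilde Q\|_2+\|Z(N_*)-\tilde Z\|_2\ge c\,n^{1/4}/\sqrt{\log n}.$$

## 3. Classical Strong Embeddings

Let $V_1,V_2,\dots$ be iid with law $F$, and put
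$$\tau_k=V_1+\dots+V_k,\qquad S(k)=\tau_k-k,\qquad M(t)=\max\{k\ge0:\tau_k\le t\}.$$

**Theorem 3.1.** *Under Assumption 2.2, each of the following couplings exists. The bounds hold for all $x\ge2$ and $y>0$.*

(i) (Komlós, Major and Tusnády [13].) *For a Brownian motion $B$,*
$$\mathbf P\Big(\max_{k\le x}|S(k)-\sigma B(k)|>C\log x+y\Big)\le Ce^{-cy}.$$

(ii) (Csörgő, Horváth and Steinebach [6]; see also [1, Corollary 1].) *For a Brownian motion $B$,*
$$\mathbf P\Big(\sup_{t\le x}|t-M(t)-\sigma B(t)|>C\log x+y\Big)\le Ce^{-cy}.$$

(iii) (Tusnády [19]; Castelle and Laurent-Bonvalot [3].) *Take $n$ independent uniform points in $[0,1]^2$. Let $\alpha(u,z)$ be the number of them in $[0,u]\times[0,z]$, minus $nuz$. For a bivariate Brownian bridge $\mathbb B$,*
$$\mathbf P\Big(\sup_{u,z}|\alpha(u,z)-\sqrt n\,\mathbb B(u,z)|>(C\log n+y)\log n\Big)\le Ce^{-cy}.$$

The Brownian motions in (i) and (ii) are different, and we never use both at once.

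We generate the arrivals from the points in (iii): a customer has arrived by time $t$ if its first coordinate is at most $a(t)/n$. Then $A(t)=a(t)+\alpha(a(t)/n,1)$, and its Gaussian counterpart is
$$\tilde A(t)=a(t)+\sqrt n\,\mathbb B(a(t)/n,1).$$

## 4. Control of the Arrival and Service Clocks

Put $L=\log n$ and $\omega(x)=\sqrt{L(x+L)}$. We write *whp* for "outside an event of probability $O(n^{-20})$". In each exponential bound below, enlarging the constant makes the failure probability smaller than any given power of $n$. We therefore take unions of polynomially many such bounds without comment. The processes being compared have suprema with $\|\cdot\|_4=O(n^3)$, so exceptional events contribute $o(1)$ to mean square errors.

A blind discipline does not see a requirement before selecting its owner. We may therefore build the system by giving the requirement $V_k$ to the $k$th customer selected. Let $\mathcal F_k$ be generated by the arrivals, the randomization and $V_1,\dots,V_k$.

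Let $\iota(k)=\pi^{-1}(k)$ be the $k$th customer selected, and let $b_k$ be the time its service starts. Thus $b_1=t_1$ and $b_k=(b_{k-1}+V_{k-1})\vee t_k$. Both $\iota(k)$ and $b_k$ are predictable, that is, $\mathcal F_{k-1}$-measurable. Put
$$K(t)=\#\{k\le J:b_k\le t\},\qquad Y(j)=\sum_{i\le j}(V_{\pi(i)}-1)=\sum_{k\le J}\mathbf 1\{\iota(k)\le j\}(V_k-1).$$
The centered work of the waiting customers is
$$R(t)=Y(A(t))-S(K(t))=\sum_{k\le J}\big(\mathbf 1\{t_{\iota(k)}\le t\}-\mathbf 1\{b_k\le t\}\big)(V_k-1).\tag{1}$$

**Lemma 4.1.** *Let $(H_k)$ be a finite predictable sequence with $|H_k|\le1$, and fix $v\ge0$. Whp, if $\sum H_k^2\le v$, then $|\sum H_k(V_k-1)|\le C\omega(v)$.*

*Proof.* There is $\theta_0>0$ such that $\mathbf Ee^{\theta(V_1-1)}\le e^{C\theta^2}$ for $|\theta|\le\theta_0$. Hence $\exp(\theta\sum H_k(V_k-1)-C\theta^2\sum H_k^2)$ has mean at most one. Apply Markov's inequality with $\theta=\pm\theta_0\sqrt{L/(v+L)}$. ∎

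**Lemma 4.2.** *For every blind discipline the following hold whp, simultaneously for $k,k'\le3n^2$, for $j,j'\le J$ and for $0\le s\le t\le N$:*
$$V_k\le CL,\qquad |S(k)-S(k')|\le C\omega(|k-k'|),\qquad |Y(j)-Y(j')|\le C\omega(|j-j'|),\tag{2}$$
$$|A(t)-A(s)-a(t)+a(s)|+|K(t)-K(s)-t+s|\le C\omega(t-s),\tag{3}$$
$$K(t)=t-S(K(t))+O(L)=M(t)+O(L),\tag{4}$$
$$Q(t)=A(t)-K(t)+O(1),\qquad Z(t)=A(t)-t+Y(A(t))+O(L).\tag{5}$$
*In particular, $Z(t)-Q(t)=R(t)+O(L)$.*

*Proof.* Assumption 2.2 and Lemma 4.1 give (2). The bound for $A$ in (3) follows from Bernstein's inequality at integer times, together with monotonicity and the Lipschitz property of $a$.

The cumulative idle time is
$$I(t)=\sup_{u\le t}\big(u-A(u)-Y(A(u))\big)\le\sup_{u\ge0}\big(C\omega(u)-\delta u\big)\le CL .$$
Since $Z(t)=A(t)+Y(A(t))-t+I(t)$ and at most one customer is in service, (5) follows.

The work done by time $t$ is $t-I(t)$, and it differs from $\tau_{K(t)}$ by at most one requirement. So $\tau_{K(t)}=t+O(L)$, which is the first part of (4). Also $\tau_{M(t)}=t+O(L)$. By (2), $|\tau_k-\tau_{k'}|\ge|k-k'|/2-CL$. This gives the second part of (4), and it shows that $K(t)-K(s)\le2(t-s)+CL$. The bound for $K$ in (3) now follows from (2) and (4). ∎

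For the next two sections, fix $s_0\in(0,T)$ so small that $u_0=pG(s_0)<T$. Put
$$s=ns_0,\qquad u=nu_0=a(s).$$
By Assumption 2.1, the points $s<u<a(u)$ are separated by distances of order $n$. In the FCFS fluid model, a customer arriving at time $s$ is served at time $u$.

## 5. A Lower Bound for Blind Disciplines

A centered Gaussian vector has vanishing third moments. The next lemma makes this quantitative.

**Lemma 5.1.** *Let $\sqrt n\le h\le n$. Let $\xi,\Delta,\Delta'$ be centered random variables with*
$$\|\xi\|_4\le C\sqrt n,\qquad\|\Delta\|_4+\|\Delta'\|_4\le C\sqrt h,\qquad\mathbf E[\xi\Delta\Delta']\ge cn.$$
*If each is within $\epsilon$, in $\|\cdot\|_2$, of the corresponding coordinate of a Gaussian vector, then $\epsilon\ge c'\sqrt{n/h}$.*

*Proof.* Since $\sqrt h\ge\sqrt{n/h}$, we may assume $\epsilon\le\sqrt h$. Centering the Gaussian vector does not increase the distances. A centered normal variable has $\|\cdot\|_4=3^{1/4}\|\cdot\|_2$, so the Gaussian coordinates satisfy the same fourth moment bounds, with another constant. Replace the three factors one at a time and use Hölder's inequality with exponents $2,4,4$. This gives $cn\le C\epsilon\sqrt{nh}$. ∎

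For the queue, certain third moments can be computed exactly.

**Lemma 5.2.** *Fix $t$ and let $\xi=Q(t)-\mathbf EQ(t)$. Let $(H_k)_{k\le J}$ and $(H'_k)_{k\le J}$ be bounded and predictable, with $H_k=0$ on $\{b_k\le t\}$. Then*
$$\mathbf E\Big[\xi\,\sum_kH_k(V_k-1)\,\sum_kH'_k(V_k-1)\Big]=\sigma^2\,\mathrm{Cov}\Big(Q(t),\sum_kH_kH'_k\Big).$$

*Proof.* On $\{b_k>t\}$, the value of $Q(t)$ is determined by the arrivals and $V_1,\dots,V_{k-1}$. Hence $\xi H_k$ is bounded and predictable. The claim is the covariance formula for two martingale transforms. ∎

*Proof of Theorem 2.4.* By (3), whp $|A-a|$ and $|K-\mathrm{id}|$ are at most $D=C\sqrt{nL}$ on $[0,N]$, where we take $C\ge1$. Put $h=d+3D$. We may assume $h\le c_0n$ for a small fixed $c_0$, since otherwise the asserted bound is negative. Define
$$\mathcal I=(s,\,a^{-1}(u+2h)],\qquad\mathcal I'=(u-h,\,u+h].$$
Both intervals lie in $[0,N]$ and have length $O(h)$, and $\mathcal I$ is to the left of $\mathcal I'$.

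Let $\Delta$ and $\Delta'$ be the increments of $R$ over $\mathcal I$ and $\mathcal I'$, and let $\xi=Q(s)-\mathbf EQ(s)$. By (1), $\Delta=\sum H_k(V_k-1)$ with
$$H_k=\mathbf 1\{t_{\iota(k)}\in\mathcal I\}-\mathbf 1\{b_k\in\mathcal I\},$$
and similarly for $\Delta'$. No customer is served before arriving. Hence $H_k=0$ on $\{b_k\le s\}$, and $\sum H_kH'_k=-\Lambda$, where $\Lambda$ counts the customers who arrive in $\mathcal I$ and start service in $\mathcal I'$. Lemma 5.2 gives
$$\mathbf E[\xi\Delta\Delta']=-\sigma^2\,\mathrm{Cov}(Q(s),\Lambda).$$

By the displacement bound, the following hold whp.

- A customer $j$ arriving by time $s$ has $\pi(j)\le u+D+d\le K(u+h)$.
- A customer $j$ arriving after time $s$ has $\pi(j)>u-D-d\ge K(u-h)$.
- A customer $j$ arriving after $\mathcal I$ has $\pi(j)>u+2h-D-d\ge K(u+h)$.

So the customers started by time $u+h$ are the first $A(s)$ arrivals together with those counted by $\Lambda$. That is, $\Lambda=K(u+h)-A(s)$ whp. Using (4), (5), the independence of $A$ and $M$, and Theorem 3.1(ii), we obtain
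$$\begin{aligned}\mathrm{Cov}(Q(s),\Lambda)&=\mathrm{Cov}\big(A(s)-M(s),\,M(u+h)-A(s)\big)+O(\sqrt nL)\\&=-\mathrm{Var}\,A(s)-\sigma^2s+O(\sqrt nL).\end{aligned}$$
Therefore $\mathbf E[\xi\Delta\Delta']\ge cn$. The same representation of $Q(s)$ gives $\|\xi\|_4\le C\sqrt n$.

By (3), $\sum H_k^2\le Ch$ whp, and this sum never exceeds $n$. The martingale Rosenthal inequality gives
$$\mathbf E\Delta^4\le C\,\mathbf E\Big(\sum H_k^2\Big)^2+C\,\mathbf E\sum H_k^4\le Ch^2,$$
and likewise for $\Delta'$.

Since $R=Z-Q+O(L)$ whp, a Gaussian approximation of $(Q,Z)$ with error $\epsilon$ gives one of $(\xi,\Delta,\Delta')$ with error at most $4\epsilon+CL$. Lemma 5.1 completes the proof. ∎

*Proof of Proposition 2.8.* Put $t=N_*$ and $h=\sqrt nL$, and note that $N<t\le n$. By the Dvoretzky–Kiefer–Wolfowitz inequality and (2), whp $\sup|A-a|+\max|Y|\le C\sqrt{nL}<h$. Thus the server does not idle during $[N,t]$, and the proofs of (4) and (5) apply at time $t$.

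Use Lemma 5.2 with $H_k=H'_k=\mathbf 1\{t_{\iota(k)}\le t<b_k\}$. Both martingale transforms equal $R(t)$, and $\sum H_k^2=A(t)-K(t)$, which is at most $2h$ whp. As above,
$$\mathbf E[\xi R(t)^2]=\sigma^2\big(\mathrm{Var}\,A(t)+\sigma^2t\big)+O(\sqrt nL)\ge cn,$$
while $\|\xi\|_4\le C\sqrt n$ and $\|R(t)\|_4\le C\sqrt h$. Lemma 5.1 bounds the error below by $c\sqrt{n/h}-CL$. ∎

## 6. The Exact Rate near First-Come-First-Served

Use the couplings (i) and (iii) of Theorem 3.1, independently of each other. A union bound over intervals with integer endpoints shows that whp
$$|B(x)-B(y)|\le C\sqrt{L(|x-y|+1)},\qquad 0\le x,y\le2n.\tag{6}$$

*Proof of Theorem 2.5.*

*Step 1: the upper bound.* We have
$$Y(j)-S(j)=\sum_{k\le J}\big(\mathbf 1\{\iota(k)\le j\}-\mathbf 1\{k\le j\}\big)(V_k-1).$$
Whp at most $2d+1$ coefficients are nonzero, for every $j$. Lemma 4.1 gives $\max_j|Y(j)-S(j)|\le C\omega(d)$ whp. By (4) and (5), whp and uniformly on $[0,N]$,
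$$\begin{aligned}Q(t)&=\tilde A(t)-t+\sigma B(K(t))+O(L^2),\\ Z(t)&=\tilde A(t)-t+\sigma B(A(t))+O(L^2+\omega(d)).\end{aligned}\tag{7}$$
Take
$$\tilde Q(t)=\tilde A(t)-t+\sigma B(t),\qquad\tilde Z(t)=\tilde A(t)-t+\sigma B(a(t)).\tag{8}$$
The Dvoretzky–Kiefer–Wolfowitz inequality, (4) and Doob's inequality give
$$\mathbf E\sup_{t\le N}\big(|A(t)-a(t)|+|K(t)-t|\big)\le C\sqrt n.$$
Together with (6) and (7), this bounds the mean square error by $CL(d+\sqrt n)$.

*Step 2: a statistic that detects the delay.* Now let $d=o(\sqrt n)$. Put $\gamma_n=n^{1/4}\sqrt L$, $h=\sqrt n$ and $q=\lfloor n^{1/4}\rfloor$. Write $f[\mathcal I]$ for the increment of $f$ over an interval $\mathcal I$. For $0\le i<q$ define
$$\mathcal I'_i=(u+ih,\,u+(i+1)h],\qquad\mathcal I_i=a^{-1}(\mathcal I'_i),\qquad\Gamma_i=R[\mathcal I_i]+R[\mathcal I'_i].$$
For $x\in\mathbb R^4$ let
$$\Gamma_i(x)=B[\mathcal I'_i+hx_1]-B[\mathcal I_i+hx_2]+B[a(\mathcal I'_i)+hx_3]-B[\mathcal I'_i+hx_4].$$
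The actual offsets are
$$\theta=h^{-1}\big(A(s)-a(s),\ K(s)-s,\ A(u)-a(u),\ K(u)-u\big).$$
All the intervals $\mathcal I_i,\mathcal I'_i$ lie within $O(n^{3/4})$ of $s$ or of $u$. Over such a distance, $A-a$ and $K-\mathrm{id}$ vary by $O(n^{3/8}\sqrt L)$, by (3). So (6) and (7) give, whp,
$$\max_i|\Gamma_i-\sigma\Gamma_i(\theta)|=o(\gamma_n).\tag{9}$$

Fix $x$. The increments of $B$ near $s$, near $u$ and near $a(u)$ are independent. Hence the $\Gamma_i(x)$ are centered and jointly Gaussian, with variance $h(v(x)+o(1))$ uniformly in $i$, where
$$v(x)=\frac1{pG'(s_0)}+pG'(u_0)+2\min\{|x_1-x_4|,1\}.$$
They are independent along any arithmetic progression of indices with step at least $|x_1-x_4|+1$. A union bound controls their maximum from above, and such a progression controls it from below. Since $2h\log q\sim\gamma_n^2/2$, we get
$$\gamma_n^{-1}\max_i|\Gamma_i(x)|\to\sqrt{v(x)/2}\quad\text{in probability.}$$

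By (6), whp $\max_i|\Gamma_i(x)-\Gamma_i(x')|\le C\gamma_n\sqrt{|x-x'|+1/h}$ for $x,x'$ in a fixed compact set. So the convergence is uniform on compact sets. The vector $\theta$ is tight. By (4) and the central limit theorems for the independent variables $A(s)$ and $M(u)$, the difference $\theta_1-\theta_4$ converges in law to a nondegenerate normal variable $\mathcal N$. With (9), this gives
$$\gamma_n^{-1}\max_i|\Gamma_i|\Rightarrow\frac{\sigma}{\sqrt2}\Big(\frac1{pG'(s_0)}+pG'(u_0)+2\min\{|\mathcal N|,1\}\Big)^{1/2}.\tag{10}$$
The limit is not constant.

*Step 3: Gaussian maxima concentrate.* Suppose that, along a subsequence, some Gaussian pairs $(\tilde Q,\tilde Z)$ achieve error $o(\gamma_n)$. Define $\tilde\Gamma_i$ as $\Gamma_i$, with $\tilde Z-\tilde Q$ in place of $R$. Then $\|\max_i|\tilde\Gamma_i-\Gamma_i|\|_2=o(\gamma_n)$, so (10) also holds for the $\tilde\Gamma_i$.

By (1) and (3), $\mathbf E\Gamma_i^2\le Ch$. Hence $\max_i\mathrm{Var}\,\tilde\Gamma_i=o(\gamma_n^2)$. The Gaussian Poincaré inequality gives
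$$\mathrm{Var}\Big(\max_i|\tilde\Gamma_i|\Big)\le\max_i\mathrm{Var}\,\tilde\Gamma_i=o(\gamma_n^2).$$
This contradicts the nonconstant limit in (10). ∎

*Remark 6.1.* On $[0,N]$, the approximants in [4, Theorems 2.10 and 2.11] have the joint law of the Skorokhod reflections of (8). The processes (8) have mean at least $\delta t$ and fluctuations $O(\omega(t))$ whp, so reflection changes them by $O(L)$. The lower bound therefore applies to those approximants too, under every coupling.

## 7. A Strong Embedding for Random Order of Service

In Sections 7.1–7.3, Assumptions 2.1–2.3 hold and the discipline is $\mathrm{ROS}_m$ with $\sqrt n\le m\le n$. By (4) and (5), $Q=A-M+O(L)$. It remains to write $Y\circ A$, up to a small error, as a deterministic linear function of processes covered by parts (ii) and (iii) of Theorem 3.1, and of an independent random walk.

Arrivals after time $N$ do not affect the system on $[0,N]$. To avoid a boundary term, we replace them by fictitious arrivals at the times $N+i/2\le n^2$, $i\ge1$. We keep the same $m$, and we set $a(t)=a(N)+2(t-N)$ for all $t>N$. Then $a$ is bi-Lipschitz, $a(t)\ge(1+\delta)t$, and $n^2\le J\le3n^2$. Lemma 4.2 now holds on $[0,n^2]$, with the same proof.

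### 7.1. Sampling the service order backwards

Let $\mathcal H$ be generated by the arrivals and $(V_k)$. The $k$th selection is uniform among the customers not yet selected whose index is at most
$$e(k)=(k-1+m)\wedge A(b_k).$$
This sequence is nondecreasing, predictable and $\mathcal H$-measurable, with $e(k)\ge k$. There are always $e(k)-k+1$ choices. So, given $\mathcal H$, the permutation $\iota$ is uniform subject to $\iota(k)\le e(k)$ for all $k$.

Equivalently, $\pi$ is uniform subject to $\pi(j)>k_j$ for all $j$, where
$$k_j=\#\{k:e(k)<j\}=(j-m)\vee K(t_j-).$$
Reveal $\pi(J),\pi(J-1),\dots$ in this order. The admissible values for $\pi(j)$ form the set
$$P_j=\{k_j+1,\dots,J\}\setminus\{\pi(i):i>j\}.$$
Its size is
$$r_j=j-k_j=m\wedge\big(j-K(t_j-)\big),$$
whatever the earlier choices were. Hence choosing each $\pi(j)$ uniformly from $P_j$ produces the correct conditional law.

Let $\nu_j$ be the empirical law of $(V_k)_{k\in P_j}$, with quantile function $F_j^{-1}$. Take iid uniform marks $U_j$, independent of $\mathcal H$. Let $\pi(j)$ be the element of $P_j$ with the $\lceil r_jU_j\rceil$th smallest requirement, ties being broken by index. Then $V_{\pi(j)}=F_j^{-1}(U_j)$. The joint law of the arrivals, $(V_k)$ and $\pi$ is unchanged, so the estimates of Section 4 remain valid.

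Put
$$\eta_j=F^{-1}(U_j)-1,\qquad\beta_j=(F_j^{-1}-F^{-1})(U_j)-\int_0^1(F_j^{-1}-F^{-1}).$$
The $\eta_j$ are iid copies of $V_1-1$, independent of $\mathcal H$. Define the weights
$$w(j,i)=\prod_{j<l\le i}(1-1/r_l),$$
where an empty product equals $1$.

**Lemma 7.1.** *For $0\le j\le J$,*
$$Y(j)=\sum_{k\le J}w(j,e(k))(V_k-1)-\sum_{i>j}w(j,i-1)(\eta_i+\beta_i).\tag{11}$$
*The weights $w(j,e(k))$ are predictable in $k$.*

*Proof.* The set $\{\pi(i):i\le j\}$ is the disjoint union of $\{1,\dots,k_j\}$ and $P_j$. So $\nu_j$ has mean $1+(Y(j)-S(k_j))/r_j$, and
$$Y(j-1)=(1-1/r_j)\,Y(j)+S(k_j)/r_j-\eta_j-\beta_j .$$
We also have $w(j-1,e)=(1-1/r_j)w(j,e)+\mathbf 1\{e<j\}/r_j$. Hence the right side of (11) satisfies the same recursion. Both sides equal $S(J)$ at $j=J$.

For $l\le e(k)$ we have $k_l=\#\{k'<k:e(k')<l\}$. So $w(j,e(k))$ is a function of $e(1),\dots,e(k)$. ∎

**Lemma 7.2.** *Whp, $|\sum_{i>j}w(j,i-1)\beta_i|\le CL^2$ for all $j$.*

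*Proof.* Call $\nu_i$ *good* if it is supported in $[0,CL]$ and
$$\int_0^1(F_i^{-1}-F^{-1})^2\le CL^3/r_i.\tag{12}$$

We first show that whp every $\nu_i$ is good. The event $\{k\in P_i\}=\{\iota(k)\le i\le e(k)\}$ is predictable. By optional skipping, the requirements indexed by $P_i$, followed by $V_{J+1},V_{J+2},\dots$, form an iid sequence with law $F$. A union bound over $i$ and the possible values of $r_i$ reduces (12) to the case of an iid sample of fixed size $r\le n$.

Write the quantile function of that sample as $F^{-1}\circ\kappa$, where $\kappa$ is a uniform sample quantile function. Put $z^*=z\wedge(1-z)$. Bernstein's inequality and monotonicity give, whp,
$$|\kappa(z)-z|\le C\big(\sqrt{Lz^*/r}+L/r\big),\qquad0<z<1.$$
If $z^*\ge C_1L/r$ with $C_1$ large, the right side is at most $z^*/2$. Assumption 2.3 then bounds the integrand in (12) by $CL/(rz^*)$, whose integral is at most $CL^2/r$. The remaining $z$ have measure $O(L/r)$. They contribute $O(L^3/r)$, because the sample is bounded by $CL$ whp and $F^{-1}(z)\le C(1+|\log(1-z)|)$. This proves (12).

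Now condition on $\mathcal H$ and $U_{i+1},\dots,U_J$, which determine $\nu_i$, and suppose that $\nu_i$ is good. Then $\beta_i$ is centered, has variance at most $CL^3/r_i$, and satisfies $|\beta_i|\le CL+F^{-1}(U_i)$. On $\{U_i\le1-n^{-2}\}$ we have $|\beta_i|\le CL$. Using the Cauchy–Schwarz inequality on the complement, we get
$$\mathbf E\big[\beta_i^2e^{|\beta_i|/L}\,\big|\,\mathcal H,U_{i+1},\dots,U_J\big]\le CL^3/r_i+CL^2/n\le CL^3/r_i.$$
So for $|\theta|\le1/L$, the conditional mean of $e^{\theta\beta_i}$ is at most $\exp(C\theta^2L^3/r_i)$.

Finally,
$$\sum_{i>j}\frac{w(j,i-1)^2}{r_i}\le\sum_{i>j}\big(w(j,i-1)-w(j,i)\big)\le1 .$$
It follows that
$$\mathbf E\exp\Big(\pm L^{-1}\sum_{i>j}w(j,i-1)\beta_i\mathbf 1\{\nu_i\text{ is good}\}\Big)\le e^{CL}.$$
Markov's inequality finishes the proof. ∎

### 7.2. Deterministic weights

The fluid counterparts of $r_j$, $e(k)$ and $w(j,i)$ are
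$$\rho(y)=m\wedge(y-a^{-1}(y)),\qquad\bar e(v)=(v+m)\wedge a(v),\qquad\bar w(x,y)=\exp\Big(-\int_x^{x\vee y}\frac{dz}{\rho(z)}\Big).$$
The function $\rho$ is Lipschitz, and $c(y\wedge m)\le\rho(y)\le y\wedge m$.

**Lemma 7.3.** *Work on the event of Lemma 4.2. Let $L^2\le j\le n$ and $1\le i\le J$ be integers, and let $x,y\ge0$ satisfy $|x-j|\le C\omega(j)$ and $|y-i|\le C\omega(i)$. Then*
$$|w(j,i)-\bar w(x,y)|\le C'L^{3/2}\,\frac{\sqrt j}{j\wedge m}\cdot\frac ji\,\mathbf 1\{i\ge j/2,\ |i-j|\le20mL\}+n^{-10}.$$

*Proof.* Since $L^2\le j\le m^2$, we have $\omega(j)=o(j\wedge mL)$. If $i<j/2$ or $i<j-20mL$, then $y\le x$ and both weights equal $1$. If $i>j+20mL$, then $y-x\ge(i-j)/2$. Both weights are then at most $n^{-10}$, because $r_l\le m$ and $\rho\le m$.

In the remaining case both weights are at most $Cj/i$, because $r_l\le l$ and $\rho(z)\le z$. It suffices to bound the difference of their logarithms by $CL^{3/2}\sqrt j/(j\wedge m)$.

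Let $l>j$. Since $A(t_l)=l$, (3) gives $|K(t_l-)-a^{-1}(l)|\le C\sqrt{Ll}$. Moreover $r_l=\rho(l)=m$ once $l\ge Cm$. Therefore $|r_l-\rho(l)|\le C\sqrt{L(l\wedge m)}=o(l\wedge m)$, and
$$\Big|\log(1-1/r_l)+\int_{l-1}^l\frac{dz}{\rho(z)}\Big|\le C\sqrt L\,(l\wedge m)^{-3/2}.$$
Summing over $j<l\le i$ gives
$$|\log w(j,i)-\log\bar w(j,i)|\le C\sqrt L\,\big(j^{-1/2}+Lm^{-1/2}\big).$$
Changing the endpoints costs
$$|\log\bar w(j,i)-\log\bar w(x,y)|\le C\sqrt L\,\Big(\frac{\sqrt j}{j\wedge m}+\frac{\sqrt i}{i\wedge m}\Big).$$
Here $\sqrt i/(i\wedge m)\le\sqrt{2/j}+\sqrt j/m+\sqrt{20L/m}$. Each of $j^{-1/2}$, $m^{-1/2}$ and $\sqrt j/m$ is at most $\sqrt j/(j\wedge m)$, so the required bound follows. ∎

For $0<t\le N$, define deterministic probability measures $\mu_t$ and $\lambda_t$ by
$$\mu_t([v,\infty))=\bar w(a(t),\bar e(v)),\qquad\lambda_t([v,\infty))=\bar w(a(t),a(v)).$$
The measure $\lambda_t$ is supported on $[t,\infty)$. Both give mass at most $e^{-n/4}$ to $[n^2/3,\infty)$. Let $\Psi(v)=\sum_{i\le A(v)}\eta_i$.

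**Proposition 7.4.** *Whp, for every integer $t\in[L^2,N]$,*
$$Y(A(t))=\int_0^{n^2/2}(v-M(v))\,\mu_t(dv)-\int_0^{n^2/2}(\Psi(v)-\Psi(t))\,\lambda_t(dv)+O\big(L^{5/2}\sqrt{n/m}\big).\tag{13}$$

*Proof.* Put $j=A(t)$ and $x=a(t)$. The index $j$ is $\mathcal F_0$-measurable. On the event of Lemma 4.2 we have $L^2\le j\le n$ and $|x-j|\le C\omega(j)$. In (11), we replace $w(j,e(k))$ by $\bar w(x,\bar e(\tau_{k-1}))$, and $w(j,i-1)$ by $\bar w(x,a(t_i))$.

Consider the first replacement. For $k\le n^2/2$, (2) and (3) show that $b_k$ and $\tau_{k-1}$ are within $C\omega(k)$ of $k$. Hence
$$|e(k)-\bar e(\tau_{k-1})|\le C\omega(k),\qquad k\le e(k)\le(k+m)\wedge C(k+L).$$
Lemma 7.3 applies with $i=e(k)$, and its indicator vanishes unless $k\ge cj$ and $|k-j|\le21mL$. For $k>n^2/2$, both weights are at most $e^{-n/4}$. The sum of the squared differences of the weights is therefore at most
$$1+\frac{CL^3j}{(j\wedge m)^2}\sum_{\substack{k\ge cj\\|k-j|\le21mL}}\frac{j^2}{k^2}\le\frac{CL^4j}{j\wedge m}\le\frac{CL^4n}{m}.$$
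The differences are predictable and bounded by $1$. By Lemma 4.1, the replacement costs $O(L^{5/2}\sqrt{n/m})$ whp.

For the second replacement, $|a(t_i)-(i-1)|\le C\omega(i-1)$, so the same bound holds for the sum of squares. These weights are $\mathcal H$-measurable, and Lemma 4.1 applies with $\eta_i$ in place of $V_i-1$.

Lemma 7.2 disposes of the $\beta_i$. By Fubini's theorem, what remains of (11) is
$$\int_0^\infty S\big((M(v)+1)\wedge J\big)\,\mu_t(dv)-\int_0^\infty(\Psi(v)-\Psi(t))\,\lambda_t(dv).$$
Both integrands are $O(n^3)$ whp, so the range $v>n^2/2$ is negligible. For $v\le n^2/2$ we have $M(v)<J$, and $S(M(v)+1)=v-M(v)+O(L)$. ∎

### 7.3. The coupling

*Proof of Theorem 2.6.* We build the system from three independent ingredients.

The first is $(V_k)$, coupled with a Brownian motion $B$ by Theorem 3.1(ii).

The second is the set of $n$ points in Theorem 3.1(iii). The first coordinates give the arrivals on $[0,N]$. The second coordinates of the customers who arrive, read in order of arrival, are their marks $U_j$.

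Let $\psi(z)=F^{-1}(z\wedge(1-n^{-30}))$. This function is continuous and nondecreasing, has total variation $O(L)$, and satisfies $\int_0^1\psi=1+O(n^{-29})$. Whp none of these marks exceeds $1-n^{-30}$. We also have the identity
$$\psi(U)-\int_0^1\psi=-\int_0^1\big(\mathbf 1\{U\le z\}-z\big)\,d\psi(z).$$
Summing it over the customers who have arrived gives, whp and for all $v\le N$,
$$\Psi(v)=-\int_0^1\big[\alpha(a(v)/n,z)-z\,\alpha(a(v)/n,1)\big]\,d\psi(z)+O(1).$$
Replacing $\alpha$ by $\sqrt n\,\mathbb B$ in this integral defines a Gaussian process $\tilde\Psi$ on $[0,N]$. It is within $CL^3$ of $\Psi$ whp.

The third ingredient is the marks of the fictitious customers. After time $N$, the process $\Psi-\Psi(N)$ is a random walk with steps distributed as $V_1-1$, taken at deterministic times. Theorem 3.1(i), with a new independent Brownian motion, extends $\tilde\Psi$ to $[0,n^2]$ with an additional error $O(L)$.

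The processes $\tilde A$, $B$ and $\tilde\Psi$ are jointly Gaussian. For integers $t\in[L^2,N]$ set
$$\tilde Y(t)=\sigma\int_0^{n^2/2}B(v)\,\mu_t(dv)-\int_0^{n^2/2}(\tilde\Psi(v)-\tilde\Psi(t))\,\lambda_t(dv).$$
Set $\tilde Y(t)=0$ at smaller integers, and $\tilde Y(t)=\tilde Y(\lfloor t\rfloor)$ in general.

By (2) and (3), whp $Y\circ A$ is $O(L^{3/2})$ on $[0,L^2+1]$ and varies by $O(L)$ over unit intervals. Since $\mu_t$ and $\lambda_t$ are probability measures, (13) gives
$$\sup_{t\le N}|Y(A(t))-\tilde Y(t)|\le CL^3\sqrt{n/m}\quad\text{whp}.$$
By (4) and (5), the Gaussian pair
$$\tilde Q(t)=\tilde A(t)-t+\sigma B(t),\qquad\tilde Z(t)=\tilde A(t)-t+\tilde Y(t)$$
is within $CL^3\sqrt{n/m}$ of $(Q,Z)$ on $[0,N]$ whp. The same bound therefore holds in root mean square. ∎

### 7.4. All window sizes

*Proof of Corollary 2.7.* Return to the original arrivals, with any $1\le m\le n$. Under $\mathrm{ROS}_m$ we always have $\pi(j)>j-m$. From the $j$th selection onward, customer $j$ is eligible until chosen, and each selection chooses it with probability at least $1/m$. A union bound shows that the displacement is at most $21mL$.

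The upper bound follows from Theorem 2.5 when $m\le\sqrt n$, and from Theorem 2.6 otherwise.

For the lower bound, write $x=\min\{n^{1/4},\sqrt{n/m}\}$. Theorem 2.4 gives $\mathcal E_n\ge cxL^{-1/2}-CL$, which suffices when $x\ge C_1L^{3/2}$ with $C_1$ large. For smaller $x$ it is enough to show that $\mathcal E_n\ge c$.

The variable $Q(s)$ is integer valued, and its variance has order $n$. A normal variable within distance $1$ of it in $\|\cdot\|_2$ has variance at least $1$. Its mean square distance from the integers is then bounded below by an absolute constant. ∎

## 8. Commentary and Conclusions

The separate laws of $Q$ and $Z$ do not depend on the blind discipline. Under Assumptions 2.1–2.3, the case $m=n$ therefore shows that each process alone is within $O(\log^3n)$ of a Gaussian process, even under FCFS. The order $n^{1/4}\sqrt{\log n}$ comes entirely from the way FCFS ties the two together. For a window of size $m=n^\beta$, Corollary 2.7 gives the exponent $\min\{1/4,(1-\beta)/2\}$. Shuffling improves the exponent only when the window exceeds $\sqrt n$, the scale on which the waiting time fluctuates.

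Two questions remain. We have found the exact logarithmic factor only when the displacement is $o(\sqrt n)$. Also, Theorem 2.6 does not cover discrete service laws. The essential use of Assumption 2.3 is the bound (12), which fails for such laws, so they would need a different coupling of the backward draws.
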